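\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random matching in 2D with an arbitrary target]
{Euclidean random matching in 2D with an arbitrary target law}
\author{Claude}
\date{Autonomous unpublished manuscript}

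\begin{abstract}
We study the optimal matching, with exponent $2$, of $N$ points sampled
from a planar measure $\mu$ with $N$ points sampled from a second measure
$\nu$. When $\nu=\mu$ has a regular positive density on a domain
$\Lambda$, the mean cost is asymptotic to $|\Lambda|\log N/2\pi$, as
conjectured by Benedetto and Caglioti. Xu has recently extended this area
law to pairs of measures whose optimal map is a smooth diffeomorphism.

We prove that the law needs no regularity of the map. If $\mu$ has a
measurable density, bounded from above and from below on a connected
Lipschitz domain, and $\nu$ is any compactly supported probability measure,
the mean cost is $NW_2^2(\mu,\nu)+(\cA/2\pi+o(1))\log N$, where $\cA$ is the
integral of the square root of the pointwise Jacobian of the optimal map.
The same holds for every twisted $C^2$ cost.

On the square we also treat every $\nu$ with a finite moment of order larger
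than $2$, and this exponent is sharp. For the uniform measure on the unit
square, $\cA=\int\sqrt\sigma$, where $\sigma$ is the density of the
absolutely continuous part of $\nu$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on the plane. Draw independently
$x_1,\dots,x_N$ with law $\mu$ and $y_1,\dots,y_N$ with law $\nu$, and call
$X^N$ and $Y^N$ the two empirical measures. The cost of the best matching is
\[
 C_N=\min_\pi\sum_{i=1}^N|x_i-y_{\pi_i}|^2=N\,W_2^2(X^N,Y^N),
\]
where $\pi$ runs over the permutations and $W_2$ is the Wasserstein distance.

Most of the literature concerns $\nu=\mu$. For the uniform measure on the
unit square, the order $\log N$ of $\E[C_N]$ was found in \cite{AKT}. The
constant $1/2\pi$ was predicted by Caracciolo et al.\ \cite{CLPS,CS} and
established by Ambrosio, Stra and Trevisan \cite{AST}. Benedetto and Caglioti
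\cite{BC} asked how it depends on the density. They conjectured that, for
a regular positive density on a connected domain $\Lambda$, only the area
matters:
\begin{equation}\label{eq:BC}
 \E[C_N]\sim\frac{|\Lambda|}{2\pi}\log N .
\end{equation}
They proved the estimate from above on the square, and pointed out that a
disconnected support produces a cost of order $\sqrt N$. Ambrosio, Goldman
and Trevisan \cite{AGT} proved \eqref{eq:BC} for H\"older densities on
Lipschitz domains.

When $\nu\ne\mu$ the quantity to study is $\E[C_N]-NW_2^2(\mu,\nu)$, which
is $N$ times the bias of the empirical estimator of $W_2^2(\mu,\nu)$. Let
$T=\nabla\psi$, with $\psi$ convex, be the optimal map from $\mu$ to $\nu$.
Bounds of order $\log N$ follow from \cite{MBNW} when $T$ is bi-Lipschitz.
The best result so far is due to Xu \cite{Xu}. Assuming that the densities
are smooth and positive and that $T$ is a diffeomorphism, smooth up to the
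boundary, Xu proves that
\begin{equation}\label{eq:law}
 \E[C_N]=NW_2^2(\mu,\nu)+
 \frac{\log N}{2\pi}\int_\Lambda\sqrt{\det\nabla^2\psi}\de x+o(\log N),
\end{equation}
and also finds the term of order one.

These hypotheses bear on the solution of the transport problem, and they
often fail. The map $T$ can be discontinuous between two uniform measures as
soon as the target is not convex \cite{Ca}, and for general costs it can be
discontinuous for smooth positive densities \cite{Lo}. Without regularity
the standard bound on the excess is $O(\sqrt N)$ \cite{HSM}. To our knowledge
not even the order $\log N$ was known.

In this paper we prove \eqref{eq:law} with no assumption on $T$. We only ask
that \emph{one} of the two measures has a density bounded from above and from
below on a connected domain with a mildly regular boundary. The other can be
any compactly supported measure and, if the domain is a square, any measure
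with a finite moment of order larger than $2$. The Hessian of $\psi$ is then
a measure, and only its absolutely continuous part appears in \eqref{eq:law}.
This is not because the singular part is a small perturbation: with the usual
coupling, a single curve of discontinuity of $T$ already costs a multiple
of $\log N$.

The results are stated in Section \ref{sec:results}, and Section
\ref{sec:formal} explains them formally. Section \ref{sec:gap} contains the
deterministic tools. The estimates from below and from above are proved in
Sections \ref{sec:below} and \ref{sec:above}. No previous result on random
matching is used in the proofs, but several ideas are, and we indicate them
where they occur.

\vskip.3cm
We close with some related results. For two uniform samples on the
two-dimensional torus, the asymptotic cost for the other exponents $p\ge1$ is
obtained in \cite{AGGT}. Two Gaussian samples in the plane are treated in
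\cite{CP}. In dimension $d\ge3$ no logarithm appears, and the existence of
the limit on the cube is proved in \cite{GT}. Sharp rates for distinct
measures in high dimension can be found in \cite{MN}.

\section{The area law for two different measures}\label{sec:results}

For a bounded open set $\Lambda\subset\R^2$ put
$d(x)=\dist(x,\partial\Lambda)$. We say that $\Lambda$ is a \emph{John domain}
if there are $x_*\in\Lambda$ and $C_\Lambda$ such that every $z\in\Lambda$
is joined to $x_*$ by a curve $\zeta_z:[0,1]\to\Lambda$ with
\begin{equation}\label{eq:john}
 \zeta_z(0)=z,\quad \zeta_z(1)=x_*,\quad
 \operatorname{Lip}\zeta_z\le C_\Lambda,\quad d(\zeta_z(t))\ge t/C_\Lambda .
\end{equation}
Bounded connected Lipschitz domains have this property. We always assume that
$\mu=\rho\de x$ is a probability measure on a John domain $\Lambda$, with
$\rho$ measurable and $0<\inf_\Lambda\rho\le\sup_\Lambda\rho<\infty$.

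A cost $c\in C^2(\R^2\times\R^2)$ is \emph{twisted} if the maps
$y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective. Examples
are $|x-y|^p$ for $p\ge2$ and, more generally, the strictly convex $C^2$
functions of $x-y$. We write $\cW$ for the optimal transport cost associated
with $c$. Let $u,v$ be Kantorovich potentials for $(\mu,\nu)$ and let $T$ be
the optimal map; their properties are recalled in Section \ref{sec:gap}. The
function $u$ is locally semiconcave, so it has a pointwise Hessian $\nabla^2u$
almost everywhere. We define
\begin{equation}\label{eq:area}
 H(x)=\tfrac12\big(\nabla^2_{xx}c(x,T(x))-\nabla^2u(x)\big)\ge0,\qquad
 \cA=\int_\Lambda\sqrt{\det H}\de x .
\end{equation}
For $c=|x-y|^2$ we have $u=|x|^2-2\psi$ and $H=\nabla^2\psi$.

The two samples may have different sizes $N,N'\ge2$. One of the sizes may be
infinite, with the convention $X^\infty=\mu$, $Y^\infty=\nu$. Put
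$n=\min(N,N')$ and
\[
 \ell_N^2=\frac{\log N}N,\qquad \ell^2=\ell_N^2+\ell_{N'}^2,\qquad
 \cB_{N,N'}=\E\,\cW(X^N,Y^{N'})-\cW(\mu,\nu),
\]
with $\ell_\infty=0$.

\begin{theorem}\label{teo:1}
Let $c$ be a twisted cost and let $\nu$ be any compactly supported
probability measure on $\R^2$. Then, as $n\to\infty$,
\begin{equation}\label{eq:main}
 \cB_{N,N'}=\Big(\frac{\cA}{4\pi}+o(1)\Big)
 \Big(\frac{\log N}{N}+\frac{\log N'}{N'}\Big).
\end{equation}
Moreover $0\le\cB_{N,N'}\le C\ell^2$ for all $N,N'$, with the same constant
$C$ for all the measures $\nu$ supported in a given disc.
\end{theorem}

\begin{theorem}\label{teo:2}
Let $\Lambda=Q=(0,1)^2$ and $c=|x-y|^2$. If $\int|y|^p\de\nu<\infty$ for some
$p>2$, then $\cA<\infty$ and \eqref{eq:main} holds.
\end{theorem}

\begin{remark}\label{rem:explicit}
Let $c=|x-y|^2$, and let $\sigma$ be the density of the absolutely continuous
part of $\nu$. We check after Lemma \ref{lem:exp} that
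\begin{equation}\label{eq:explicit}
 \cA=\int_{\{\sigma>0\}}\sqrt{\frac{\sigma(y)}{\rho(T^{-1}(y))}}\de y .
\end{equation}
So the excess is $o(\log N)$ if and only if $\nu$ is singular. If $\mu$ is
uniform, the map disappears from the coefficient:
\[
 \E[C_N]=NW_2^2(\mu,\nu)+\frac{\sqrt{|\Lambda|}}{2\pi}
 \Big(\int\sqrt\sigma\Big)\log N+o(\log N).
\]
For the unit square and the standard Gaussian the coefficient of $\log N$ is
$\sqrt{2/\pi}$. A density which decays as $|y|^{-4}(\log|y|)^{-2}$ has a finite
second moment and $\int\sqrt\sigma=\infty$, so Theorem \ref{teo:2} fails for
$p=2$.
\end{remark}

\begin{remark}
If $\mu$ is uniform on $\Lambda$ and $\nu$ is uniform on a bounded measurable
set $\Lambda'$, the area in \eqref{eq:BC} is replaced by the geometric mean
$\sqrt{|\Lambda|\,|\Lambda'|}$. The set $\Lambda'$ may even be totally
disconnected. The example in \cite[Remark 2]{BC} shows that connectedness
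cannot be dropped for both measures.
\end{remark}

\begin{remark}
For smooth maps the coefficient $\cA$ is the one found in \cite{Xu}. It is
the area of the graph of $T$ in the pseudo-Riemannian metric
$-\frac12\sum_{i,j}\partial_{x_i}\partial_{y_j}c\,\de x_i\de y_j$ of Kim and
McCann \cite{KM}. We make no claim on the term of order one, which
\cite{Xu} computes in the smooth case.
\end{remark}

\section{A formal argument}\label{sec:formal}

This section is not used in the proofs. We take $c=|x-y|^2$, and here and
below we write $A[h]=h\cdot Ah$.

\subsection{Smooth maps}

Write $y_i=T(x_i')$, where the $x_i'$ have law $\mu$. Once the potentials are
subtracted, matching $x$ with $T(x')$ costs about $H[x-x']$. Now fix a field
$M(x)$ of positive symmetric matrices with determinant one. Deforming locally
the linearized solution of \cite{CLPS,BC} by the area preserving map
$M^{1/2}$, we get a transport from $\mu$ to $X^N$ whose displacement has
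covariance $\ell_N^2M/(8\pi\rho)$. The density cancels, as in \cite{BC},
and the cost of this transport is
\begin{equation}\label{eq:formal}
 \frac{\ell_N^2}{8\pi}\int_\Lambda\tr(MD^2\psi).
\end{equation}
Since $\inf_M\tr(MH)=2\sqrt{\det H}$, we find $\cA\,\ell_N^2/4\pi$.

\subsection{Non-smooth maps}

If $T$ jumps across a curve, a mass of order $\ell_N$ crosses the curve and
pays an amount of order $\ell_N$ per unit mass. So the singular part of
$D^2\psi$ does contribute to \eqref{eq:formal}. However, \eqref{eq:formal}
is linear in the measure $D^2\psi$, and the singular part has rank one. It
can then be made negligible by choosing $M$ very anisotropic near it. To use
this we need a coupling which is controlled near \emph{every} point.

For the estimate from below, the linearized problem suggests test functions
$f$ with small energy $\int H^{-1}[\nabla f]\de\mu$. This may be infinite for
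every nonconstant smooth $f$, because $H$ can vanish on a dense open set. We
take instead $f=w\circ T$ with $w$ smooth. Formally $\nabla f=H\nabla w$, and
the energy becomes $\int H[\nabla w\circ T]\de\mu$, which is again linear in
the Hessian.

\section{The dual gap}\label{sec:gap}

In the setting of Theorem \ref{teo:1} let $Y$ be the support of $\nu$. By
Kantorovich duality \cite[Theorem 5.10]{Vi} there are functions on $\R^2$
such that
\[
 u(x)=\min_{y\in Y}\big(c(x,y)-v(y)\big),\qquad
 v(y)=\min_{x\in\overline\Lambda}\big(c(x,y)-u(x)\big),
\]
and $\cW(\mu,\nu)=\int u\de\mu+\int v\de\nu$. Fix a disc containing all the
points within distance $10\diam\Lambda$ of $\Lambda$. For $C$ large,
$\varphi=C|x|^2-u$ is convex and Lipschitz on this disc, and
$C|x|^2-c(x,y)$ is convex there for each $y\in Y$. The constants depend on
$\nu$ only through a disc containing $Y$.

In the setting of Theorem \ref{teo:2} we have $\nabla\psi\in L^p(Q)$, so by
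Morrey's inequality $\psi$ is H\"older continuous on $\overline Q$ with
exponent $\beta=1-2/p$. We put $Y=\R^2$, $u=|x|^2-2\psi$, $\varphi=2\psi$,
and we define $v$ as above.

In both cases $v$ is locally Lipschitz, and the gap
\[
 \kappa(x,y)=c(x,y)-u(x)-v(y)
\]
is continuous and nonnegative on $\overline\Lambda\times\R^2$. The sets
$\{y\in Y:\kappa(x,y)\le1\}$ are bounded, locally uniformly in $x\in\Lambda$.
Let $\Lambda_0\subset\Lambda$ be the set, of full measure, where $u$ is
differentiable. For $x\in\Lambda_0$ any zero $y$ of $\kappa(x,\cdot)$ solves
\begin{equation}\label{eq:foc}
 \nabla u(x)=\nabla_xc(x,y).
\end{equation}
So there is exactly one zero, $y=Tx\in Y$. The map $T$ is continuous on
$\Lambda_0$ and sends $\mu$ to $\nu$.

We may then suppose that $Y^{N'}$ is the image under $T$ of the empirical
measure $Z^{N'}$ of a second sample with law $\mu$. The expected integrals of
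$u$ and $v$ add up to $\cW(\mu,\nu)$. Hence, as in \cite{Xu},
\begin{equation}\label{eq:red}
 \cB_{N,N'}=\E\inf_\pi\int k(x',x'')\de\pi,\qquad k(x',x'')=\kappa(x',Tx''),
\end{equation}
where $\pi$ runs over the couplings of $X^N$ and $Z^{N'}$. Put
\[
 D_f(x',x'')=f(x')-f(x'')-\nabla f(x'')\cdot(x'-x'').
\]
By \eqref{eq:foc}, for $x'\in\Lambda$ and $x''\in\Lambda_0$,
\begin{equation}\label{eq:breg}
 k(x',x'')=D_{c(\cdot,Tx'')}(x',x'')-D_u(x',x'')\le D_\varphi(x',x'').
\end{equation}

We denote by $D^2\varphi$ the distributional Hessian, which is a measure with
values in the nonnegative matrices, and by $\Delta\varphi$ its trace. Its
absolutely continuous part has density $\nabla^2\varphi\ge2H$. For a positive
symmetric matrix $M$ we put $|h|_M^2=M^{-1}[h]$.

\begin{lemma}\label{lem:convex}
\begin{enumerate}
\item Let $\det M=1$, and suppose that $\varphi$ is convex on the ellipse
$\cE=\{z:|z-x''|_M<2|x'-x''|_M\}$. Then
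$D_\varphi(x',x'')\le\tr(MD^2\varphi)(\cE)$.
\item The density of $D^2\varphi$ with respect to $\Delta\varphi$ has zero
determinant almost everywhere for the singular part of $\Delta\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) After a linear change of variables, $M=I$. The function
$f=D_\varphi(\cdot,x'')$ is convex and nonnegative. Its mean $\bar f(t)$ on
the circle of center $x''$ and radius $t$ is convex in $t$ and vanishes at
$0$. So, for almost every $t$,
\[
 \bar f(t)\le t\bar f'(t)=\Delta\varphi(B(x'',t))/2\pi .
\]
Let $s=|x'-x''|$. The value $f(x')$ is at most the mean of $f$ on $B(x',s)$,
which is at most four times its mean on $B(x'',2s)$. The claim follows.

(2) This is a special case of Alberti's rank one theorem \cite{Al}, and it
has a short proof. Let $S$ be the density and let $\chi_t$ be a mollifier.
Since $\sqrt{\det}$ is concave and homogeneous of degree one,
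\[
 (\sqrt{\det S}\,\Delta\varphi)*\chi_t\le\sqrt{\det\nabla^2(\varphi*\chi_t)} .
\]
The integral of the square of the right side over a compact set is the area
of its image under $\nabla(\varphi*\chi_t)$, which stays bounded as $t\to0$.
So the measure $\sqrt{\det S}\,\Delta\varphi$ has a density in
$L^2_{\rm loc}$.
\end{proof}

\begin{lemma}\label{lem:exp}
For almost every $x$, as $x',x''\to x$ in $\Lambda_0$,
\begin{equation}\label{eq:exp}
 k(x',x'')=H(x)[x'-x'']+o(|x'-x|^2+|x''-x|^2).
\end{equation}
There is a subset $\Lambda_+$ of full measure of $\{\det H>0\}$ such that,
for $x\in\Lambda_+$, the matrix $J(x)=\nabla^2_{xy}c(x,Tx)$ is invertible,
$x$ is the only zero of $\kappa(\cdot,Tx)$ in $\overline\Lambda$, and
\begin{equation}\label{eq:DT}
 Tx'-Tx=P(x)(x'-x)+o(|x'-x|),\qquad P=-2J^{-1}H .
\end{equation}
\end{lemma}

\begin{proof}
By Alexandrov's theorem \cite[Theorem 14.25]{Vi}, at almost every $x$ the
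function $u$ has a second order expansion and $\nabla u$ has the
corresponding first order one. Together with \eqref{eq:breg} and the
continuity of $T$, this gives \eqref{eq:exp}. From \eqref{eq:foc} we also get
\begin{equation}\label{eq:lin}
 2H(x)(x'-x)+J(x)(Tx'-Tx)=o(|x'-x|+|Tx'-Tx|).
\end{equation}
If $\det H(x)>0$, there is therefore an integer $i$ such that
$|x'-x|\le i|Tx'-Tx|$ whenever $|x'-x|<1/i$. So, up to a null set,
$\{\det H>0\}$ is a countable union of compact sets $E$ on which $T$ has a
Lipschitz inverse $S:T(E)\to E$. By \eqref{eq:lin}, $\nabla S=-(2H)^{-1}J$
almost everywhere on $T(E)$.

By the area formula, $S$ sends null sets, and also the set
$\{\det\nabla S=0\}$, to null sets. Hence for almost every $x\in E$ the matrix
$J(x)$ is invertible and $v$ is differentiable at $Tx$. The first fact and
\eqref{eq:lin} give \eqref{eq:DT}. By the second, any zero $z$ of
$\kappa(\cdot,Tx)$ solves $\nabla_yc(z,Tx)=\nabla v(Tx)$, so $z=x$.
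\end{proof}

For the quadratic cost, $T$ is Lipschitz on each of countably many sets which
cover almost all of $\Lambda$, with differential $H$. By the area formula it
sends almost all of $\{\det H=0\}$ into a null set. It is injective on
$\Lambda_+$, and it sends $\mu|_{\Lambda_+}$ to the measure with density
$(\rho/\det H)\circ T^{-1}$. This density is therefore $\sigma$, and a change
of variables gives \eqref{eq:explicit}.

\vskip.3cm
From now on $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We use
Rosenthal's inequality in the following form. If $U$ is a sum of independent
centered vectors, each bounded by $b$, then for $q\ge2$
\begin{equation}\label{eq:ros}
 \|U\|_q\le C_q(\|U\|_2+b).
\end{equation}

\section{Estimate from below}\label{sec:below}

\begin{proposition}\label{prop:below}
In the setting of either theorem,
$\cB_{N,N'}\ge(\cA/4\pi-o(1))\ell^2$.
\end{proposition}

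Let $F\subset\Lambda_+$ be a compact set on which $\rho$ and $H$ are
continuous, on which \eqref{eq:exp} and \eqref{eq:DT} hold uniformly, and
which is not charged by the singular part of $\Delta\varphi$. By the theorems
of Lusin and Egorov, such sets exhaust $\Lambda_+$ up to a null set. The map
$T$ is bi-Lipschitz on $F$, so
\begin{equation}\label{eq:growth}
 \mu\{z\in F:|Tz-y|\le s\}\le Cs^2\qquad\text{for all }y\in\R^2,\ s>0 .
\end{equation}

Suppose that $\kappa(x,y)=0$, and that $x\in F$ or $y\in T(F)$. Then $x\in F$
and $y=Tx$. By taking convergent subsequences we deduce that for every
$\eta>0$ the following two statements hold if $\delta$ is small enough.
\begin{itemize}
\item[(a)] If $x\in F$, $x'\in\Lambda_0$ and $k(x,x')\le\delta$, then
$|x'-x|\le\eta$.
\item[(b)] Let $x\in\Lambda$ and $y,y'\in Y$, with
$\kappa(x,y)\le\delta$ and $\kappa(x,y')\le\delta$. If $y$ or $y'$ is within
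distance $\delta$ of $T(F)$, there is $x_0\in F$ such that $|x-x_0|$,
$|y-Tx_0|$ and $|y'-Tx_0|$ are at most $\eta$.
\end{itemize}
We fix a small $\eta$ and such a $\delta\le\eta$. In this section the
constants $C$ may depend on $F$, but not on $\eta$ and $\delta$.

Put $r=n^{-1/2}\log n$ and $\tau=1/N+1/N'$, so that
$2\tau\log(1/r)\sim\ell^2$. Let $\chi\ge0$ be smooth and nonincreasing on
$[0,\infty)$, with $\chi(0)=1$. For $z\in F$ define
\[
 \Psi_z(y)=g(z)\int_r^\delta
 \chi\Big(\frac{H(z)[P(z)^{-1}(y-Tz)]}{s^2}\Big)\frac{\de s}s,\qquad
 g=\frac{\sqrt{\det H}}{\pi\rho}.
\]
We take the support of $\chi$ so small that the integrand vanishes for
$|y-Tz|\ge s$. The test function is
\[
 w(y)=\int_F\Psi_z(y)\,(Z^{N'}-X^N)(\de z).
\]
We need to control its largest slope and the oscillation of its gradient,
\[
 L(y)=\sup_{0<|h|\le1}\frac{|w(y+h)-w(y)|}{|h|},\qquad
 \Omega(y)=\sup_{|h|\le r}|\nabla w(y+h)-\nabla w(y)| .
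\]

\begin{lemma}\label{lem:slope}
For every $y$ we have $\|L(y)\|_4\le C\ell$ and
$\|\Omega(y)\|_4+\|\sup|w|\,\|_4\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Write $w=\int w_s\de s/s$ according to the definition of $\Psi_z$, with
$w_s=0$ for $s\notin[r,\delta]$. By \eqref{eq:ros} and \eqref{eq:growth},
$\|\nabla^iw_s(y)\|_4\le Cs^{1-i}n^{-1/2}$ for $i\le3$. The Sobolev embedding
on a disc of radius $s$ gives
\begin{equation}\label{eq:sup1}
 \Big\|\sup_{B(y,s)}|\nabla^iw_s|\Big\|_4\le Cs^{1-i}n^{-1/2},\qquad i\le2 .
\end{equation}
For $t\ge s$ we cover $B(y,t)$ with $C(t/s)^2$ such discs, and obtain
\begin{equation}\label{eq:sup2}
 \Big\|\sup_{B(y,t)}|w_s|\Big\|_4\le C(ts)^{1/2}n^{-1/2}.
\end{equation}
The function $w$ is supported in a fixed disc, so the bounds on $\Omega$ and
on $\sup|w|$ follow by integration in $s$.

For the $O(\log n)$ scales $t_i=2^ir\le2$, $i\ge0$, put
\[
 a_i=\int_{t_i}^\infty\nabla w_s(y)\frac{\de s}s,\qquad
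 b_i=\frac1{t_i}\sup_{|h|\le t_i}|w(y+h)-w(y)-a_i\cdot h| .
\]
Then $L(y)\le\max|a_i|+2\max b_i+\Omega(y)$. We use \eqref{eq:sup2} for
$s<t_i$, and Taylor's formula with \eqref{eq:sup1} for $s\ge t_i$. This gives
$\|b_i\|_4\le Cn^{-1/2}$, and so $\|\max b_i\|_4\le C(\log n)^{1/4}n^{-1/2}$.

For $i<i'$, the difference $a_i-a_{i'}$ is the integral against $Z^{N'}-X^N$
of a function of $z\in F$ which is bounded by $C/(t_i+|y-Tz|)$ and vanishes
for $|y-Tz|\ge t_{i'}$. By \eqref{eq:ros} and \eqref{eq:growth},
$\|a_i-a_{i'}\|_4\le C((i'-i)/n)^{1/2}$. The last $a_i$ is zero. Splitting
the range of the indices dyadically, we find
\[
 \|\max|a_i|\,\|_4\le C\sum_{l\ge0}2^{l/4}
 \Big(\frac{2^{-l}\log n}{n}\Big)^{1/2}\le C\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:below}]
For $x\in\Lambda_0$ let
\[
 G(x)=\sup_{x'\in\Lambda_0}\big(w(Tx')-w(Tx)-k(x,x')\big),\qquad
 0\le G\le2\sup|w| .
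\]
By \eqref{eq:red},
\begin{equation}\label{eq:dual}
 \cB_{N,N'}\ge\E\int w\circ T\de(Z^{N'}-X^N)-\E\int G\de X^N .
\end{equation}
We have $\Psi_z(Tz)=g(z)\log(\delta/r)$, and
$\int_F\Psi_z(y)\,\mu(\de z)\le C$ by \eqref{eq:growth}. So the first term is
\begin{equation}\label{eq:gain}
 \tau\log(\delta/r)\int_Fg\de\mu+O(\tau)
 =\Big(\frac12\int_Fg\de\mu+o(1)\Big)\ell^2 .
\end{equation}

The second term is $\int\E[G(x)]\de\mu$ if $N=\infty$, and
$\int\E[G(x)\,|\,x_1=x]\de\mu$ otherwise. Changing the point $x_1$ changes
$w$ by at most $C/(Nr)\le Cn^{-1/2}$ in $C^1$ norm. So Lemma \ref{lem:slope}
and the bound \eqref{eq:var} below also hold under this conditioning, and we
omit it from the notation. The event that $2\sup|w|>\delta$ or
$L(Tx)>\eta^2$ has probability $O(\ell^4)$. By H\"older's inequality it
contributes $o(\ell^2)$ to $\E[G(x)]$, uniformly in $x$. We work outside this
event, and we write $L=L(Tx)$.

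\vskip.2cm
\emph{Points of $F$.} Let $x\in F$, and let $x'$ give a positive value in the
definition of $G(x)$. By (a), $|x'-x|\le\eta$. Then \eqref{eq:exp} and
\eqref{eq:DT} give $|x'-x|^2\le Ck(x,x')\le CL|x'-x|$. Hence $|x'-x|$ and
$|Tx'-Tx|$ are at most $CL$, and $G(x)\le CL^2$. The event $CL>r$ contributes
at most $C\ell^4/r^2=o(\ell^2)$. On its complement we expand $w$, $T$ and $k$
and maximize in $x'-x$, obtaining
\[
 G(x)\le\tfrac14H(x)^{-1}[P(x)^t\nabla w(Tx)]+CL\,\Omega(Tx)+o(1)L^2 .
\]
The last two terms have expectation $o(\ell^2)$.

The function $f(a)=\int_r^\delta\chi(a/s^2)\de s/s$ satisfies
$2af'(a)=\chi(a/r^2)-\chi(a/\delta^2)$, so $|2af'(a)|\le1$. Therefore
\[
 H(z)^{-1}[P(z)^t\nabla\Psi_z(y)]\le\frac{g(z)^2}{H(z)[P(z)^{-1}(y-Tz)]} .
\]
Also $|\nabla\Psi_z|\le C/r$. At $y=Tx$ only the points $z$ with
$|z-x|\le C\delta$ contribute. For them we may replace $g,\rho,H,P$ at $z$ by
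their values at $x$, and $P^{-1}(Tx-Tz)$ by $x-z$. The price is a factor
$1+\epsilon_\delta$, where $\epsilon_\delta\to0$ as $\delta\to0$. Since
\[
 \int_{r<|h|<1}\frac{\de h}{H[h]}=\frac{2\pi\log(1/r)}{\sqrt{\det H}}
 \qquad\text{and}\qquad \frac{2\pi g^2\rho}{\sqrt{\det H}}=2g,
\]
we obtain, uniformly on $F$,
\begin{equation}\label{eq:var}
 \E\,H(x)^{-1}[P(x)^t\nabla w(Tx)]\le(1+\epsilon_\delta+o(1))\,g(x)\,\ell^2 .
\end{equation}

\vskip.2cm
\emph{Points outside $F$.} Here no expansion is available. Let $y=Tx$, and
let $y'=Tx'$ give a positive value in the definition of $G(x)$. Then
$\kappa(x,y')\le\delta$, and one of $y,y'$ is in the support of $w$. So (b)
provides a point $x_0\in F$. In particular $x$ belongs to the closed
$\eta$-neighborhood $F_\eta$ of $F$. For $|h|\le\eta$ we have
$x+h\in\Lambda$ and
\[
 \kappa(x,y')+\kappa(x+h,y)=\kappa(x,y)+\kappa(x+h,y')+h\cdot\bar J(y-y'),
\]
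where $\bar J$ is an average of $\nabla^2_{xy}c$ near $(x_0,Tx_0)$. For small
$\eta$ it is close to the invertible matrix $J(x_0)$. Take $h$ in the
direction of $J(x_0)(y-y')$, with $|h|=CL$. Then the right side is at least
$L|y-y'|\ge w(y')-w(y)$. By \eqref{eq:breg} and Lemma \ref{lem:convex},
\[
 G(x)\le\sup_{|h|\le CL}\kappa(x+h,Tx)\le\Delta\varphi(B(x,2CL)).
\]
By Fubini's theorem and Lemma \ref{lem:slope}, the contribution of these
points is at most
\[
 C\int_{F_{2\eta}}\Delta\varphi(\de z)\int_{\Lambda\setminus F}
 \min\Big(1,\frac{\ell^4}{|x-z|^4}\Big)\de x .
\]
The inner integral is at most $C\ell^2$. It is $o(\ell^2)$ if $z$ is a
density point of $F$, and this is the case for $\Delta\varphi$-almost every
$z\in F$. So the contribution is at most
$(C\Delta\varphi(F_{2\eta}\setminus F)+o(1))\ell^2$.

\vskip.2cm
We insert these bounds and \eqref{eq:gain} in \eqref{eq:dual}. Letting
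$n\to\infty$ and then $\eta\to0$, we get
\[
 \liminf\frac{\cB_{N,N'}}{\ell^2}\ge\Big(\frac12-\frac14\Big)\int_Fg\de\mu
 =\frac1{4\pi}\int_F\sqrt{\det H}\de x .
\]
It remains to let $F$ increase to $\Lambda_+$. (The finiteness of $\cA$ is
checked at the beginning of the next section.)
\end{proof}

\section{Estimate from above}\label{sec:above}

\subsection{A change of variables}

In the setting of Theorem \ref{teo:2} the measure $\Delta\varphi$ can have
infinite mass near $\partial Q$. To compensate for this we stretch the
coordinates. Let $m=2/\beta$, and let $\vartheta$ be the increasing bijection
of $[0,1]$ with $\vartheta'(t)$ proportional to $(t(1-t))^{m-1}$. For
$x=(x^1,x^2)$ put $\Theta(x)=(\vartheta(x^1),\vartheta(x^2))$. In the setting
of Theorem \ref{teo:1} let $\Theta$ be the identity.

\emph{In this section $\mu,\rho,k,H$ and the samples are pulled back by
$\Theta$}, while $\varphi$ and $\psi$ keep their meaning. Thus $\rho$ stands
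for $(\rho\circ\Theta)\det\nabla\Theta$, and $H$ for
$\nabla\Theta\,(H\circ\Theta)\nabla\Theta$. Formulas \eqref{eq:red} and
\eqref{eq:exp}, and the identity $\cA=\int\sqrt{\det H}$, are unchanged. We
also pull back the Hessian, defining on the open set $\Lambda$ the measure
\[
 \Sigma=\frac{\nabla\Theta\;(\Theta^{-1})_\#D^2\varphi\;\nabla\Theta}
 {\det\nabla\Theta}\ \ge\ 2H\de x .
\]
By Lemma \ref{lem:convex}, its singular part $\Sigma_s$ has a density of zero
determinant with respect to its trace.

The measure $\Sigma$ is finite, and therefore $\cA<\infty$. This needs a proof
only for Theorem \ref{teo:2}. In the original variables let $d_i$ be the
distance of the $i$-th coordinate from $\{0,1\}$. Convexity and H\"older
continuity give $|\partial_i\psi|\le Cd_i^{\beta-1}$. Consider a dyadic
rectangle on which $d_1$ and $d_2$ vary by a factor $2$. There
$\partial_{11}\psi$ has mass at most $Cd_1^{\beta-1}d_2$, and its weight in
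$\tr\Sigma$ is of order $(d_1/d_2)^{1-1/m}$. The product is of order
$(d_1d_2)^{1/m}$, which is summable over the rectangles. The same holds for
$\partial_{22}\psi$.

The new density may vanish at the boundary, but for every $A$
\begin{equation}\label{eq:D}
 \rho(z)\le C_A\,\rho(x)\qquad\text{if }|z-x|\le A\,d(x).
\end{equation}
In the setting of Theorem \ref{teo:2}, a square of side $t$ contained in
$\overline Q$, with sides parallel to the axes, has mass comparable to
\begin{equation}\label{eq:mass}
 t^2\prod_{i=1,2}\big(t+\min(x^i,1-x^i)\big)^{m-1},
\end{equation}
where $x$ is any of its points.

From now on $r^2=\sqrt{\log N}/N$, so that $N^{-1/2}\ll r\ll\ell_N$. We divide
$\Lambda$ into finitely many cells $\cC$ such that
\begin{equation}\label{eq:cells}
 \mu(\cC)\ge r^2/C,\qquad \rho(z)(\diam\cC)^2\le Cr^2\quad\text{for }z\in\cC .
\end{equation}
For Theorem \ref{teo:1} we take the Voronoi cells of a maximal $r$-separated
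subset of $\Lambda$, and we use \eqref{eq:john}. For Theorem \ref{teo:2} we
take the maximal dyadic squares of mass at most $r^2$, and we use
\eqref{eq:mass}.

\subsection{An anisotropic coupling}

Fix a continuous field $M$ on $\overline\Lambda$ of positive symmetric
matrices with determinant one. Put
\[
 |h|_z=|h|_{M(z)},\qquad \cE_z(R)=\{x:|x-z|_z\le R\},\qquad
 K_z(h)=\frac{h}{2\pi|h|_z^2}.
\]
Note that $\nabla\cdot K_z=\delta_0$. Let $R_z$ be a fixed multiple of $d(z)$,
so small that $\cE_z(3R_z)\subset B(z,d(z)/2)$. The constants $C$ may now
depend on $M$. \emph{The constants denoted by $C_0$ do not.}

\begin{lemma}\label{lem:kernel}
There are a probability density $\omega$ and a Borel vector field $K(x,z)$,
which vanishes for $x\notin\Lambda$, such that
$\nabla_x\cdot K(\cdot,z)=\delta_z-\omega$ in $\R^2$ for every $z\in\Lambda$,
and, for $x\in\Lambda$,
\[
 |K(x,z)|\le C\,\frac{\mathbf 1\{|x-z|\le Cd(x)\}}{|x-z|},\qquad
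 |K(x,z)-K_z(x-z)|\le\frac C{d(x)} .
\]
\end{lemma}

\begin{proof}
We start from the Bogovskii-type kernel of \cite{ADM}. Choose the curves in
\eqref{eq:john} as a Borel function of $z$. Let $\omega_{z,t}$ be a fixed
smooth probability density on the unit disc, rescaled to the disc of center
$\zeta_z(t)$ and radius $t/2C_\Lambda$. Then $\omega=\omega_{z,1}$ does not
depend on $z$, and
\[
 K^0(x,z)=\int_0^1\omega_{z,t}(x)
 \Big(\dot\zeta_z(t)+\frac{x-\zeta_z(t)}t\Big)\de t
\]
has divergence $\delta_z-\omega$. On the support of $\omega_{z,t}$ we have
$|x-z|\le Ct$, $t\le Cd(x)$ and $\omega_{z,t}\le Ct^{-2}$. So $K^0$ satisfies
the first bound.

Now let $e_z$ be the uniform probability measure on $\cE_z(R_z)$, and set
\[
 K(x,z)=K_z(x-z)\Big(1-\frac{|x-z|_z^2}{R_z^2}\Big)_+
 +\int K^0(x,z')\,e_z(\de z').
\]
The two terms have divergence $\delta_z-e_z$ and $e_z-\omega$. Both vanish
unless $|x-z|\le Cd(x)$. The second term, and the difference between the first
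and $K_z(x-z)$, are at most $C/(d(z)+|x-z|)$. This gives both bounds.
\end{proof}

Let $\xi=X^N(\cC)/\mu(\cC)-1$ on the cell $\cC$. By \eqref{eq:ros} and
\eqref{eq:cells}, $\|\xi(z)\|_q\le C_q(Nr^2)^{-1/2}$, which tends to zero. Put
\[
 \rho_t=(1+t\xi)\rho,\qquad j(x)=-\int K(x,z)\,\xi(z)\,\mu(\de z).
\]
Then $\partial_t\rho_t+\nabla\cdot j=0$ in $\R^2$, and $\rho_t\ge(1-t)\rho$.

\begin{lemma}\label{lem:flux}
For every $x\in\Lambda$ and $q\ge2$,
\begin{equation}\label{eq:j1}
 \|j(x)\|_q\le C_q\min\Big\{\rho(x)d(x),\
 \Big(\frac{\rho(x)}N\log\Big(2+\frac{d(x)}r\Big)\Big)^{1/2}\Big\}.
\end{equation}
On each compact subset of $\Lambda$, for $N$ large,
\begin{equation}\label{eq:j2}
 \E\,|j(x)|_x^4\le C_0\,\rho(x)^2\ell_N^4 .
\end{equation}
At each Lebesgue point of $\rho$,
\begin{equation}\label{eq:j3}
 \ell_N^{-2}\,\E[j(x)\otimes j(x)]\to\rho(x)M(x)/8\pi .
\end{equation}
\end{lemma}

\begin{proof}
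By \eqref{eq:D}, $\rho\le C\rho(x)$ where $K(x,\cdot)\ne0$. The first bound in
\eqref{eq:j1} follows from Minkowski's inequality. Let $\bar K(x,\cdot)$ be
obtained by averaging $K(x,\cdot)$ on the cells with respect to $\mu$. Then
\[
 j(x)=-\int\bar K(x,z)\,(X^N-\mu)(\de z).
\]
Split $K(x,\cdot)$ at distance $r/\sqrt{\rho(x)}$ from $x$. The far part is
bounded by $C\sqrt{\rho(x)}/r$, and the square of its $L^2(\mu)$ norm is at
most $C\rho(x)\log(2+d(x)/r)$. Averaging does not increase these bounds. The
near part has $L^1(\mu)$ norm at most $Cr\sqrt{\rho(x)}$. So its averages are
bounded by $C\sqrt{\rho(x)}/r$, and their squared $L^2(\mu)$ norm by
$C\rho(x)$. Now \eqref{eq:ros} gives the second bound in \eqref{eq:j1}.

Let $x$ vary in a compact set. For $Ar\le|x-z|\le1/A$, Lemma \ref{lem:kernel},
\eqref{eq:cells} and the continuity of $M$ give
$|\bar K(x,z)-K_x(x-z)|\le\epsilon_A/|x-z|$, where $\epsilon_A\to0$ as
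$A\to\infty$. For fixed $A$, the other points $z$ contribute $O(1)$ to the
second moment of $\bar K$. The mean of $\bar K$ is also $O(1)$. Therefore,
locally uniformly in $x$,
\[
 N\,\E[j(x)\otimes j(x)]=\int_{r<|h|<d(x)/2}K_x(h)\otimes K_x(h)\,
 \rho(x-h)\de h+o(\log N).
\]
The change of variables $h=M(x)^{1/2}h'$ shows that
\[
 \int_{r<|h|_x<1}K_x\otimes K_x\de h=\frac{M(x)}{4\pi}\log\frac1r .
\]
This gives \eqref{eq:j3}. Together with \eqref{eq:D} it also gives
$\E|j(x)|_x^2\le C_0\rho(x)\ell_N^2$ for large $N$. Since
$1/(Nr)=o(\ell_N)$, \eqref{eq:j2} follows from \eqref{eq:ros}.
\end{proof}

As in \cite{AST}, we move the mass with the velocity $j/\rho_t$. This field
is not regular, but it is in $L^{3/2}(\rho_t\de x\de t)$. By the superposition
principle \cite[Theorem 8.2.1]{AGS}, given the sample there is a random
absolutely continuous curve $\gamma$ such that $\gamma_t$ has density $\rho_t$
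and $\dot\gamma_t=(j/\rho_t)(\gamma_t)$ for almost every $t\in[0,1]$. Its law
can be chosen to depend only on the numbers of points in the cells. Let
$x=\gamma_0$, let $x'$ be a sample point chosen uniformly in the cell of
$\gamma_1$, and put $V=x'-x$. Given the sample, $x$ has law $\mu$ and $x'$
has law $X^N$.

We repeat the construction for $Z^{N'}$, starting from the same $x$ and
independently given $x$. This produces $x''=x+V'$. If a size is infinite, the
corresponding displacement is zero. This way of gluing comes from \cite{AST}.
By \eqref{eq:red},
\begin{equation}\label{eq:primal}
 \cB_{N,N'}\le\E\,k(x',x''),
\end{equation}
and $V,V'$ are independent given $x$.

\begin{lemma}\label{lem:path}
Let $f(z,h)\ge0$ be Borel and positively homogeneous of degree one in $h$.
For $q\ge2$ and $0<\theta\le1$,
\begin{equation}\label{eq:path}
 \E\Big(\int_{1-\theta}^1f(\gamma_t,\dot\gamma_t)\de t\Big)^q
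 \le q^q\,\theta\int_\Lambda\E[f(z,j(z))^q]\,\rho(z)^{1-q}\de z .
\end{equation}
Let $|\cdot|_*$ be a norm, and let $U$ be its closed ball of center $z\in\R^2$
and radius $3R$. If the cells which meet $U$ have diameter at most $R/14$ in
this norm, then
\begin{equation}\label{eq:cross}
 \Prob\big(|x-z|_*\le2R,\ |V|_*\ge R/7\big)\le
 \frac{C_0}{R^4}\int_{U\cap\Lambda}\E|j|_*^4\,\rho^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
We use a weight in time, in the spirit of \cite{Le}. Let
$a(t)=(1-t)^{1/q-1}$. H\"older's inequality gives
$(\int f)^q\le(\int a)^{q-1}\int f^qa^{1-q}$. Since $\rho_t\ge(1-t)\rho$,
\[
 \E f(\gamma_t,\dot\gamma_t)^q\le(1-t)^{1-q}
 \int_\Lambda\E[f(z,j(z))^q]\,\rho^{1-q}\de z .
\]
Now $a^{1-q}(1-t)^{1-q}=a$ and $\int_{1-\theta}^1a=q\theta^{1/q}$, and
\eqref{eq:path} follows. On the event in \eqref{eq:cross}, the curve either
leaves $U$, or stays in $U$ and has $|\gamma_1-\gamma_0|_*\ge R/14$. In both
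cases its length inside $U$ is at least $R/14$. We conclude by
\eqref{eq:path} with $q=4$, $\theta=1$, and Markov's inequality.
\end{proof}

Let $\cG$ be the event that $|V|$ and $|V'|$ are at most $\eta d(x)$, where
$\eta>0$ is small and depends only on $M$ and $\Theta$. Let $F\subset\Lambda$
be a compact set on which $H$ is continuous and \eqref{eq:exp} holds
uniformly. Such sets exhaust $\Lambda$ up to a null set. We split
\eqref{eq:primal} into three parts.

\subsection*{Estimate on $\cG$ for $x\in F$}

Let $F'\subset\Lambda$ be a compact neighborhood of $F$. By \eqref{eq:path}
and \eqref{eq:j1}, the length of $\gamma$ inside $F'$ has fourth moment
$O(\ell_N^4)$. So the curves which start in $F$ and leave $F'$ have
probability $O(\ell_N^4)$, and $\E[|V|^4;x\in F]=O(\ell_N^4)$. The cost $k$
is bounded on $\cG\cap\{x\in F\}$. Hence \eqref{eq:exp} gives
\[
 \E[k;\cG,\,x\in F]\le\E\big[H(x)[V-V'];x\in F\big]+o(\ell^2).
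\]

Let $\hat H\ge0$ be a continuous extension of $H|_F$ supported in $F'$. For
the curves which stay in $F'$, \eqref{eq:path} shows that $V$ differs from
$\gamma_{1-\theta}-\gamma_0$ by $O(\theta^{1/4}\ell_N+r)$ in $L^4$. By
Jensen's inequality,
\[
 \hat H(x)[\gamma_{1-\theta}-\gamma_0]\le\int_0^{1-\theta}
 \Big(\hat H(\gamma_t)[\dot\gamma_t]
 +|\hat H(\gamma_t)-\hat H(x)|\,|\dot\gamma_t|^2\Big)\de t .
\]
Fix $\theta$. On these curves the second term has expectation $o(\ell_N^2)$,
by the Cauchy--Schwarz inequality. The expectation of the first is at most
\[
 \int_0^{1-\theta}\!\!\int_{F'}\E\frac{\hat H[j]}{(1+t\xi)\rho}\de z\de t
 \le\Big(\frac1{8\pi}\int\tr(M\hat H)\de z+o(1)\Big)\ell_N^2 .
\]
Here we used $|(1+t\xi)^{-1}-1|\le|\xi|/\theta$, then \eqref{eq:j1},
\eqref{eq:j3} and dominated convergence. We let $\theta\to0$ and shrink the
support of $\hat H$ to $F$. Put
\[
 \bar V_N(x)=\E[V\,|\,x],\qquad
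 \langle\bar V_N,\bar V_{N'}\rangle=\int_F\bar V_N\cdot H\bar V_{N'}\de\mu .
\]
Since $V$ and $V'$ are independent given $x$, we conclude that
\begin{equation}\label{eq:I}
 \E[k;\cG,\,x\in F]\le\Big(\frac1{8\pi}\int_\Lambda\tr(MH)\de z+o(1)\Big)\ell^2
 -2\langle\bar V_N,\bar V_{N'}\rangle .
\end{equation}

\subsection*{Estimate on $\cG$ for $x\notin F$}

Let $\lambda=\tr(M\Sigma)$, a finite measure on $\Lambda$. We apply
\eqref{eq:breg} and Lemma \ref{lem:convex} to the points $\Theta x'$ and
$\Theta x''$, with the matrix $\nabla\Theta\,M\,\nabla\Theta/\det\nabla\Theta$
evaluated at $x$. For $|z-x|\le C\eta d(x)$, both $M(z)-M(x)$ and
$\nabla\Theta(x)^{-1}\nabla\Theta(z)-I$ tend to zero with $\eta$, uniformly
in $x$. So, if $\eta$ is small, on $\cG$ we have
\[
 k(x',x'')\le2\lambda\big\{z:\ |x-z|_z\le7\max(|V|_z,|V'|_z),\
 |x-z|_z\le R_z\big\}.
\]
By Fubini's theorem, $\E[k;\cG,\,x\notin F]\le2\int(p_N+p_{N'})\de\lambda$,
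where
\[
 p_N(z)=\Prob\big(x\notin F,\ |x-z|_z\le\min(7|V|_z,R_z)\big).
\]
Fix $t\ge1$ and put $s=t\ell_N/\sqrt{\rho(z)}$. We apply \eqref{eq:cross}
with the norm $|\cdot|_z$ and the radii $R=2^is\le R_z$, $i\ge0$. On
$\cE_z(3R_z)$ the density is comparable to $\rho(z)$, so by \eqref{eq:cells}
the cells are small enough for large $N$, uniformly in $z$. Using
\eqref{eq:j1}, we get
\[
 p_N(z)\le C_0\,\rho(z)\,|\cE_z(s)\setminus F|
 +\sum_{i\ge0}C\,4^{-i}t^{-2}\ell_N^2 .
\]
With $t=1$ this gives $p_N\le C\ell_N^2$. For fixed $z$ and $i$, and $N$
large, \eqref{eq:j2} allows us to replace $C$ by $C_0$ in the $i$-th term.
Hence $\limsup p_N(z)/\ell_N^2\le C_0$ at \emph{every} point of $\Lambda$. If
$z$ is a density point of $F$, the first term is $o(\ell_N^2)$ for each $t$,
and so $p_N(z)=o(\ell_N^2)$. Let $\lambda_a$ be the absolutely continuous part
of $\lambda$. By the reverse Fatou lemma,
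\begin{equation}\label{eq:II}
 \E[k;\cG,\,x\notin F]\le\Big(C_0\int_\Lambda\tr(M\de\Sigma_s)
 +C_0\,\lambda_a(\Lambda\setminus F)+o(1)\Big)\ell^2,
\end{equation}
where $C_0$ depends neither on $M$ nor on $F$.

\subsection*{Estimate outside $\cG$: compactly supported targets}

In this step and in the next one we prove that
\begin{equation}\label{eq:III}
 \E[k;\cG^c]=o(\ell^2).
\end{equation}
In the setting of Theorem \ref{teo:1} the density is bounded from below and
the cells have diameter $O(r)$. By Lemma \ref{lem:convex},
\begin{equation}\label{eq:crude}
 k(x',x'')\le\Delta\varphi\big(B(x,5\max(|V|,|V'|))\big).
\end{equation}
Fix $t>0$. For $N$ large we apply \eqref{eq:cross} with the Euclidean norm and
the radii $2^it\ell_N$. For every $z\in\R^2$ we obtain
\begin{equation}\label{eq:all}
 \Prob(|x-z|\le5|V|)\le Ct^2\ell_N^2+\sum_{i\ge0}C\,4^{-i}t^{-2}\ell_N^2 .
\end{equation}
With $M=I$ and $t=1$, the last two formulas give $\cB_{N,N'}\le C\ell^2$ for
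large $n$, with the uniformity stated in Theorem \ref{teo:1}. For the
remaining values of $n$ this bound is trivial, since $k$ is bounded.

By \eqref{eq:crude}, \eqref{eq:all} and dominated convergence,
\eqref{eq:III} follows if we show that for every $z$
\[
 \Prob\big(|x-z|\le5|V|,\ |V|>\eta d(x)\big)=o(\ell_N^2).
\]
If $z\in\Lambda$, this event forces $(5+1/\eta)|V|\ge d(z)$, so its
probability is $O(\ell_N^4)$. If $z\notin\Lambda$, then $d\le3\cdot2^it\ell_N$
on the $i$-th ball, and the logarithm in \eqref{eq:j1} is $O(\log\log N)$
there. So each term of the series in \eqref{eq:all} can be replaced by
$o(\ell_N^2)$, and we conclude by letting $t\to0$.

\subsection*{Estimate outside $\cG$: unbounded targets}

Consider now the setting of Theorem \ref{teo:2}. Let $\alpha=1/(2m+2)$, and
call \emph{blocks} the maximal dyadic squares of mass at most $n^{\alpha-1}$.
For a block $B$ let $t_B$ be its side, and let $B^*$ be the intersection of
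$Q$ with the concentric square of side $3t_B$. By \eqref{eq:mass}, the masses
of $B$ and $B^*$ are comparable to $n^{\alpha-1}$, and
\begin{equation}\label{eq:tB}
 t_B\le Cn^{-(1-\alpha)/2m}=o(n^{-\alpha}).
\end{equation}

Put $b(z)=\min(d(z),\ell_N/\sqrt{\rho(z)})$. By \eqref{eq:j1},
$\|j\|_q\le C_q\rho b$. So by \eqref{eq:path} all the moments of
$\int_0^1|\dot\gamma_t|/b(\gamma_t)\de t$ are bounded. A square of side $b(z)$
containing $z$ has mass at most $C\log n/n$, and the same is true of the
cells. By \eqref{eq:mass}, the function $b$ on $B^*$, and the sides of the
cells which meet $B^*$, are therefore at most
$C(n^{-\alpha}\log n)^{1/2m}\,t_B$. By Markov's inequality, outside an event
of probability $O(n^{-4})$ we have $|V|,|V'|\le\eta t_B$, where $B$ is the
block of $x$. The exceptional event contributes $O(n^{-2})$, because
$k\le C(1+|\nabla\psi(\Theta x'')|)$ is bounded in $L^2$.

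If $B$ does not touch $\partial Q$, then $d\ge t_B$ on $B$, and $\cG$ occurs.
It remains to sum $\E[k;x',x''\in B^*]$ over the blocks which touch
$\partial Q$. Write $\Theta(B^*)=I_1\times I_2$, and let $f$ be $\psi$ minus
any affine function. By convexity,
\[
 k(x',x'')\le2(\Theta x'-\Theta x'')\cdot
 \big(\nabla f(\Theta x')-\nabla f(\Theta x'')\big).
\]
Averaged over the samples, $\Theta x'$ and $\Theta x''$ have bounded
densities. Moreover, the total variation of a convex function on an interval
is at most twice its oscillation. Hence
\[
 \E[k;x',x''\in B^*]\le C\sum_{i=1,2}|I_i|\int_{I_1\times I_2}|\partial_if|
 \le Cn^{\alpha-1}\osc_{I_1\times I_2}f .
\]

Suppose that $B$ touches the left side of $Q$, the other sides being similar,
and write $t=t_B$. Then $|I_1|\le Ct^m$. So on $I_1\times I_2$ the function
$\psi$ is within $Ct^{m\beta}=Ct^2$ of the convex function
$\psi_0=\psi(0,\cdot)$ of the second variable. If $B$ is within distance $3t$
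of a corner, then also $|I_2|\le Ct^m$, and $\osc\psi\le Ct^2$. Otherwise we
can choose the affine function so that
\[
 \osc f\le Ct^2+|I_2|\,\psi_0''(I_2)
 \le Ct^2+Ct\int_{I_2}d_2^{\,1-1/m}\de\psi_0'' .
\]
The last integral is finite even when extended to $(0,1)$, because
$|\psi_0'|\le Cd_2^{\beta-1}$ and $\beta>1/m$. There are at most $1/t$ blocks
of side $t$ along the left side, and their intervals $I_2$ have bounded
overlap. So their oscillations add up to at most $Ct$. Summing over the dyadic
values of $t$ and using \eqref{eq:tB}, we find a total contribution $o(1/n)$.
This proves \eqref{eq:III}.

\vskip.3cm
\begin{proof}[Proof of Theorems \ref{teo:1} and \ref{teo:2}]
The uniform bound and the estimate from below have been proved. It remains to
choose $M$. With the constant $C_0$ of \eqref{eq:II}, write
\[
 \frac1{8\pi}H\de x+C_0\Sigma_s=S\,\mathfrak m ,
\]
where $\mathfrak m$ is a finite positive measure and $S$ takes values in the
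compact convex set of the nonnegative symmetric matrices of trace one. The
singular part has zero determinant, so
$\int\sqrt{\det S}\de\mathfrak m=\cA/8\pi$. For $t>0$, and for a continuous
field $\tilde S$ on $\overline\Lambda$ with values in the same set, let
\[
 M=\sqrt{\det(\tilde S+tI)}\;(\tilde S+tI)^{-1}.
\]
As $\tilde S\to S$ in $L^1(\mathfrak m)$, the integral
$\int\tr(MS)\de\mathfrak m$ tends to a limit which is at most
$2\int\sqrt{\det(S+tI)}\de\mathfrak m$. So, given $\varepsilon>0$, we can
choose $t$ and $\tilde S$ such that
$\int\tr(MS)\de\mathfrak m\le\cA/4\pi+\varepsilon$. Then we choose $F$ such
that $C_0\lambda_a(\Lambda\setminus F)\le\varepsilon$. Adding \eqref{eq:I},
\eqref{eq:II} and \eqref{eq:III}, we obtain
\begin{equation}\label{eq:end}
 \cB_{N,N'}\le\Big(\frac{\cA}{4\pi}+2\varepsilon+o(1)\Big)\ell^2
 -2\langle\bar V_N,\bar V_{N'}\rangle .
\end{equation}

We remove the last term with an argument from \cite{AGT}. For $N'=N$,
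\eqref{eq:end} and Proposition \ref{prop:below} imply
$\langle\bar V_N,\bar V_N\rangle\le(2\varepsilon+o(1))\ell_N^2$. For general
sizes it follows that
\[
 2|\langle\bar V_N,\bar V_{N'}\rangle|\le
 \langle\bar V_N,\bar V_N\rangle+\langle\bar V_{N'},\bar V_{N'}\rangle
 \le(2\varepsilon+o(1))\ell^2 .
\]
Since $\varepsilon$ is arbitrary, \eqref{eq:main} is proved.
\end{proof}

\end{document}
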